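# Proxy-LSH: A Sharp √3 Threshold for Approximate k-Nearest Neighbor Search with Constantly Many Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

Many high-dimensional indexes apply a few random projections to a query, shortlist a fraction β of the data, and verify the shortlist. DET-LSH (Wei, Peng, Lee and Palpanas, 2024) claims that this finds approximate neighbors at all ranks 1, …, k, with a success probability and a number of projections that do not depend on k. We show that the claim fails for that algorithm, and we determine when it can hold for any method of this kind. The answer changes at approximation ratio √3. Below √3, Θ(log k) projections are necessary and sufficient, even with learned projections and unlimited storage. Above √3, the dependence on k disappears. Our index, Proxy-LSH, uses O(log(1/β)) projections and polylog(1/β) bits per point on every Euclidean dataset, and one shortlist serves every k up to a constant fraction of n.

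## 1 Introduction

**Background and Problem.** A c-approximate k-nearest neighbor (c-k-ANN) query asks for k points such that, for every i ≤ k, the i-th answer is at most c times as far as the true i-th neighbor. This is much stronger than high recall. If exactly k points are close to the query, all of them must be found.

**Prior Work.** SRS [2], PM-LSH [3], DB-LSH [4] and DET-LSH [1] keep their indexes small by using few projections. For k = 1, O(log(1/β)) projections suffice for a shortlist of βn points [2, 5]. A union bound extends this to k neighbors with O(log(k/β)) projections. Theorem 2 of [1] asserts more: at fixed parameters, the success probability is at least 1/2 − 1/e for every k.

**Limitations and Motivation.** The proof in [1] bounds the probability of retrieving one near point, and then uses that event for k points at once. The conclusion is false for large k (Proposition 1). However, DET-LSH adapts its encoding to the data, and a better adaptation might make the k neighbors succeed or fail together. The obstacle is that a point belongs to the neighborhoods of many queries, at many scales, and can store only a constant amount of information.

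**Our Method.** We also index each point under the codes of a few other points, called its *proxies*. Suppose that queries q and q′ share a near point x, and that x′ is near q′. The walk q, x, q′, x′ has three unit steps. After suitable averaging, its endpoints are at distance at most about √3.

So if c > √3, then x′ is an acceptable answer for q. Either such points supply replacements for missed neighbors, or the neighborhoods overlap heavily and can share proxies. Below √3, a hypercube shows that neither need happen.

The contributions are as follows.

- For c > √3, every dataset has an index with O(log(1/β)) projections and O(log⁵(1/β)) bits per point. With probability 1 − β, its shortlist of βn points answers the query for all k up to Ω(β⁵n) (Theorem 2). We make no assumption on dimension, spread or distribution.
- For c < √3, there are datasets on which any m projections give success probability at most β + O(m/log k) (Theorem 3). A shortlist chosen without looking at the query achieves about β on these datasets.
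- Hence the optimal number of projections is Θ(log k) below √3 and Θ(1) above it (Corollary 1). The default ratio of DET-LSH, 1.5² = 2.25, lies above the threshold.

## 2 Related Work

### 2.1 Projection-based Methods

The closest positive result is the embedding with slack of Anagnostopoulos, Emiris and Psarros [5], which treats one neighbor. Indyk and Naor [6] and Li and Malik [7] obtain bounds in terms of intrinsic dimension, which we do not restrict. Our projected distance is the collision-counting rule of C2LSH and QALSH [8, 9]. Our quantile codes and lower-bound distances follow DET-LSH.

Goswami, Jacob and Pagh [10] study the I/O cost of k-NN search and find a threshold at ratio 3 in ℓ∞. Their model does not restrict what the index sees of the query.

### 2.2 Replication and Data-dependent Indexes

Storing a point in several places is the idea behind spill trees [11]. Andoni and Razenshteyn [12] show that adapting to the data improves worst-case guarantees. Andoni and Beaglehole [13] use a minimax game against the worst query, as we do.

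Our Lemma 2 is a standard energy argument in the style of Frieze and Kannan [14]. Using a gap to turn regularity into near-homogeneity is in the spirit of stable regularity [15].

## 3 Preliminaries

### 3.1 Problem Definition

Let D ⊂ ℝᵈ be a set of n points. Write N(q,r) for the data points within distance r of q, and rᵢ(q) for the distance from q to its i-th nearest data point. Implicit constants depend only on c.

**Definition 1 (c-k-ANN).** A set S ⊆ D *answers* the c-k-ANN query q if, for every i ≤ k, it contains at least i points within distance c·rᵢ(q) of q.

The k points of S closest to q then form a valid output.

**Definition 2 (Filter).** An *(m,β)-filter* for D is a random pair (G,L). Here G is an m×d matrix, and L is a measurable map from ℝᵐ to subsets of D of size at most βn. The shortlist of q is L(Gq). Both G and L may depend on D arbitrarily.

### 3.2 Gaussian Projections

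Let m be odd. Let G have independent centered Gaussian entries, scaled so that their absolute values have median 1. Put

$$f(v)=\operatorname{median}_{j\le m}|(Gv)_j|.$$

**Lemma 1.** Let 0 < ε ≤ 1/4, 0 < ξ ≤ 1/2 and m ≥ C_ε ln(1/ξ). For every v and every t > 0 with t ≥ (1+ε)‖v‖,

$$\Pr\big[f(v)<\|v\|/(1+\varepsilon)\big]\le\xi,\qquad \Pr[f(v)>t]\le \xi\|v\|/t .$$

*Proof.* If m independent events each have probability π ≤ 1/2, a majority of them occur with probability at most (4π(1−π))^{m/2}. In both cases π ≤ 1/2 − ε′, where ε′ > 0 depends only on ε. This gives the first bound. In the second case we also have π ≤ 2‖v‖/t, so the probability is at most 8(‖v‖/t)(1−4ε′²)^{m/2−1}. ∎

We also use the ε-net theorem [16]. For ranges of VC dimension V, a sample of O((V/π) log(2/π)) independent points hits every range of measure at least π, with probability at least 1/2.

### 3.3 Flat Distributions

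A random vector z is *κ-flat* if Var⟨z,v⟩ ≤ κ for every unit vector v. Its *total variance* is E‖z − Ez‖².

**Lemma 2.** For every κ ∈ (0,1) there is p₀ > 0 with the following property. Every finitely supported distribution in a ball of radius √2, in any dimension, becomes κ-flat when conditioned on some set of probability at least p₀.

*Proof.* Let the total variance be V ≤ 2, and suppose that Var⟨z,v⟩ > κ. Split the range of ⟨z,v⟩ into J = ⌈3/√κ⌉ intervals of length at most √κ. Within each interval, the variance along v is at most κ/4. So the average conditional total variance is at most V − 3κ/4.

Intervals of probability below κ/(8J) carry mass below κ/8, and (1−κ/8)(V−κ/2) > V − 3κ/4. Hence some interval of probability at least κ/(8J) has conditional total variance at most V − κ/2. Condition on it and repeat. There are at most 4/κ rounds, so p₀ = (κ/(8J))^{4/κ} works. ∎

## 4 The Proxy-LSH Method

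Fix c > √3 and β ∈ (0,1/3]. Choose c₁ ∈ (√3,2) and ε ∈ (0,1/4] with c₁(1+ε)⁶ ≤ c. Put δ = β⁵/C for a large constant C. Take m = Θ(log(1/δ)) from Lemma 1 with ξ = δ². We treat k ≤ δn/2, so we may assume n ≥ 2/δ.

### 4.1 Proxy Selection Phase

Fix a radius r and a family of queries 𝒬 ⊆ ℝᵈ. Let D_𝒬 be the union of the sets N(q,r) over q ∈ 𝒬. The *shell* of q is N(q,c₁r) ∖ N(q,r), and s(q) denotes its size.

**Definition 3 (Assignment).** An *assignment of width M* has two parts.

- Each x ∈ D_𝒬 has a set P(x) ⊆ D_𝒬 ∩ N(x,3r) of at most M proxies. Other points have none.
- Some queries q ∈ 𝒬 have a *witness* y(q) ∈ N(q,c₁r).

For x ∈ N(q,r), the assignment *serves* (q,x) if y(q) ∈ P(x).

A query has only one witness, so retrieving it retrieves all the points served for that query. The next theorem, proved in Section 5.1, is the core of the method.

**Theorem 1.** There are constants M, C₀ and p > 0, depending only on c₁ > √3, with the following property. For all D, r, 𝒬 and θ ∈ (0,1), there is a distribution on assignments of width M such that:

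(a) For every q ∈ 𝒬, all but at most C₀s(q) points x ∈ N(q,r) have (q,x) served with probability at least p.

(b) For every Z ⊆ D_𝒬,

$$\mathbb E\sum_x|P(x)\cap Z|\le M\big(\theta|D_{\mathcal Q}|+|Z|/\theta\big).$$

We call the points excluded in (a) *exceptional*. Shell points will replace those that are missed.

Let ρ(z) be the distance from z to its ⌈δn⌉-th nearest data point. This function is positive and 1-Lipschitz. A *scale* is an integer power of 1+ε. Scale r is *active* for q if

$$r\le \frac{\rho(q)}{c_1(1+\varepsilon)^3}.$$

An active scale is *deep* if r ≤ δρ(q), and *shallow* otherwise.

At each scale r, apply Theorem 1 twice, with θ = √δ:

- The *deep distribution* is the one for 𝒬 = ℝᵈ.
- The *shallow distribution* is the one for the queries for which r is shallow. Write D_r for its set D_𝒬.

These distributions do not depend on G. If x ∈ D_r, the Lipschitz property gives r/2 ≤ ρ(x) ≤ 2r/δ. Therefore

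$$\text{each point lies in }O(m)\text{ of the sets }D_r. \tag{1}$$

### 4.2 Encoding Phase

A *window* is a set of the form {y : medianⱼ|(Gy)ⱼ − uⱼ| ≤ t}, with u ∈ ℝᵐ and t ≥ 0. Which of h given sets of size at most M meet a window is determined by the signs of at most 2mMh affine functions of (u,t). There are O(mMh)^{m+1} sign patterns. So these ranges have VC dimension O(m log m).

**Algorithm 1 (Encoding).**

1. Draw G. Give each point x its *own entry* Gx.
2. For each r and each x ∈ D_r, draw R = O(m²) independent copies of P(x) from the shallow distribution. Condition on the following event: every window that meets P(x) with probability at least p/2 meets one of the copies. Give x a *proxy entry* Gy for each y in these copies.
3. *Flag* x if, at some scale r ≤ 2δρ(x), the deep distribution satisfies
$$\Pr\big[\exists y\in P(x):\ \|G(x-y)\|_\infty>\rho(x)/8\big]\ge p/2 .$$
4. In each coordinate, sort all entries and make every ⌈δn/m⌉-th value a breakpoint. The *cells* are the breakpoints themselves and the open intervals that they leave. Store only the cell numbers of each entry.

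By the ε-net theorem, R can be chosen so that the event in step 2 has probability at least 1/2 for every G.

### 4.3 Query Phase

The *lower-bound distance* of an entry is the median, over j, of the distance from (Gq)ⱼ to the entry's j-th cell. For an entry Gy, it is at most f(y−q). Let T = ⌊βn/3⌋.

**Algorithm 2 (Query).** Return the union of three lists:

1. the T points whose own entries have the smallest lower-bound distances;
2. the T points whose best entries, own or proxy, have the smallest lower-bound distances;
3. the flagged points, truncated to T points.

The algorithm sees only Gq, and it does not use k.

**Lemma 3.** For every q and t ≥ 0, at most 2δn entries Gy have lower-bound distance at most t while f(y−q) > t.

*Proof.* In some coordinate j, the cell of such an entry is within t of (Gq)ⱼ, but its value is not. That cell is the open interval containing the points just right of (Gq)ⱼ + t, or the one containing the points just left of (Gq)ⱼ − t. Each of these 2m intervals holds at most δn/m entries. ∎

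## 5 Theoretical Analysis

### 5.1 Existence of Proxies

Rescale so that r = 1. Only the sets N(q,1) and N(q,c₁) matter in Theorem 1. We keep one query for each such pair, so 𝒬 is finite.

Since c₁² > 3, we can choose λ > 0 and γ ∈ (0,1/10] with

$$\frac{1-e^{-\lambda c_1^2}}{1-e^{-\lambda}}\ge 3+20\gamma .$$

The Gaussian kernel is positive semidefinite. So we may represent all points and queries by unit vectors with inner products exp(−λ·distance²). In this subsection, vector operations refer to these representatives. Put η = 1 − e^{−λ} and

$$\Delta(u,v)=\frac{1-\langle u,v\rangle}{\eta}.$$

The function Δ is affine in each argument and nonnegative on the unit ball. A data point x lies in N(q,1) exactly when Δ(q,x) ≤ 1. It lies in the shell of q whenever 1 < Δ(q,x) ≤ 3+20γ.

Set

$$\ell^*=\lfloor 8/\eta^2\rfloor,\qquad \kappa^*=\gamma^2\eta^2/20,\qquad \kappa=\kappa^*/(\ell^*+1).$$

Take p₀ from Lemma 2 for this κ, and put M = (ℓ\*+1)⌈2/p₀⌉. By Chebyshev's inequality, if z is κ\*-flat and ‖v‖ ≤ 1, then

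$$\Pr\big[\,|\Delta(z,v)-\Delta(\mathbb Ez,v)|\ge\gamma\,\big]\le 1/20. \tag{2}$$

**Lemma 4 (Grouping).** Let ν be a distribution on queries. Suppose that each q has a κ-flat distribution w_q on N(q,1), under which every set of at most s(q) points has mass at most 1/2. Then some assignment of width M serves (q,x) with probability at least 1/2, for q ∼ ν and x ∼ w_q. It involves only points in the supports of the w_q.

*Proof.* Let b_q be the mean of w_q.

*Step 1: a gap.* We claim that

$$s(q)\le s(q')\quad\Longrightarrow\quad \Delta(q,b_{q'})\notin(1+\gamma,\ 3+19\gamma). \tag{3}$$

Otherwise, by (2), the shell of q has w_{q′}-mass at least 19/20. But this shell has at most s(q′) points, a contradiction.

*Step 2: blocks.* Let B be a distribution on queries. Its *center* (a_B,b_B) is the mean of the vector (q,b_q) for q ∼ B. Call B a *block of level ℓ* if

- (q,b_q) is ℓκ-flat;
- (q,b_q) has total variance at least ℓη²/4;
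- Δ(a_B,b_B) ≤ 1+2γ.

A single query is a block of level 0. Total variance is at most 2, so the second condition forces ℓ ≤ ℓ\*.

Decompose ν greedily. Among the blocks supported on queries of positive remaining weight, choose one of maximum level. Subtract from the remaining weights the largest multiple of it that keeps them nonnegative. Each step exhausts a query, so we obtain ν as a finite mixture of *chosen blocks*.

Call a data point x *central* for B if

$$\|x-a_B\|^2\le 2\eta(1+3\gamma)\quad\text{and}\quad\|x-b_B\|^2\le 2\eta(1+3\gamma).$$

Draw q ∼ B and x ∼ w_q. Then x has mean b_B and is (ℓ+1)κ-flat. By (2), with probability at least 9/10 we have both

$$\langle x,a_B\rangle\ge\langle b_B,a_B\rangle-\gamma\eta,\qquad \langle x,b_B\rangle\ge\|b_B\|^2-\gamma\eta.$$

These inequalities imply

$$\|x-a_B\|^2\le 2-2\langle x,a_B\rangle\le 2\eta\Delta(a_B,b_B)+2\gamma\eta,$$

$$\|x-b_B\|^2\le 1-\|b_B\|^2+2\gamma\eta\le 2(1-\|b_B\|)+2\gamma\eta\le 2\eta\Delta(a_B,b_B)+2\gamma\eta .$$

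So x is central for B with probability at least 9/10.

*Step 3: bounded overlap.* Suppose that x is central for at least 2/p₀ chosen blocks of the same level ℓ, whose centers are pairwise more than η apart. Apply Lemma 2 to the uniform distribution on these centers. We obtain at least two blocks Bⱼ whose centers (aⱼ,bⱼ) are κ-flat under the uniform distribution.

Let B be their uniform mixture. By the law of total variance, B is (ℓ+1)κ-flat and has total variance at least (ℓ+1)η²/4. In particular ℓ+1 ≤ ℓ\*. Moreover,

$$\Delta(a_B,b_B)=\mathbb E_j\Delta(a_j,b_j)+\frac1\eta\,\mathbb E_j\langle a_j-a_B,\ b_j-b_B\rangle .$$

A mean minimizes the average squared distance. So by Cauchy–Schwarz, the last expectation is at most

$$\big(\mathbb E_j\|a_j-x\|^2\cdot\mathbb E_j\|b_j-x\|^2\big)^{1/2}\le2\eta(1+3\gamma).$$

Hence Δ(a_B,b_B) ≤ 3+8γ. This is the source of the threshold √3.

Now draw q and q′ independently from B. The variance of ⟨q,b_{q′}⟩ is at most 2κ\*. So Δ(q,b_{q′}) is within γ of Δ(a_B,b_B) with probability at least 9/10. Also s(q) ≤ s(q′) with probability at least 1/2. For a pair with both properties, (3) gives Δ(q,b_{q′}) ≤ 1+γ. Therefore Δ(a_B,b_B) ≤ 1+2γ.

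Thus B is a block of level ℓ+1. It was available when the first Bⱼ was chosen, which contradicts the greedy rule.

Join two chosen blocks if their centers are within distance η, and consider the connected components. Blocks in different components have centers more than η apart. Hence each point is central for blocks in at most M components.

*Step 4: a witness for each component.* For each block B, fix a median s_B of s(q) under q ∼ B. In a given component, take the block B\* with the largest median. By (2), it contains a query q\* with

$$s(q^*)\ge s_{B^*}\quad\text{and}\quad\Delta(a_{B^*},b_{q^*})\le1+3\gamma.$$

Again by (2), every block B of the component contains a query q with s(q) ≤ s(q\*) and |Δ(q,b_{q\*}) − Δ(a_B,b_{q\*})| < γ. So (3) gives

$$\Delta(a_B,b_{q^*})\le3\quad\Longrightarrow\quad\Delta(a_B,b_{q^*})\le1+2\gamma.$$

Between adjacent blocks, Δ(a_B,b_{q\*}) changes by at most 1. By induction along paths from B\*, it is at most 1+2γ throughout the component.

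Draw the component's witness y from w_{q\*}. For every block B of the component and an independent q ∼ B, Markov's inequality gives

$$\Pr[\Delta(q,y)>3]\le(1+2\gamma)/3\le2/5 .$$

*Step 5: the assignment.* For x in the supports, let P(x) consist of the witnesses of the components that contain a block for which x is central. For each q, draw a chosen block from the mixture conditioned on q. Let y(q) be the witness of that block's component, provided that it lies in N(q,c₁).

By Steps 2 and 4, (q,x) is served with probability at least 1 − 1/10 − 2/5 = 1/2. Fix the witnesses and block choices so that this still holds. Finally, delete from P(x) every proxy that serves no pair (q,x). The remaining proxies are within original distance 1+c₁ ≤ 3 of x. ∎

**Proof of Theorem 1.** Put C₀ = ⌈4/p₀⌉, p = p₀/4 and j(q) = C₀s(q)+1. Consider a finite zero-sum game. We choose an assignment, and the opponent chooses one of two kinds of tests:

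- a query q and a set S ⊆ N(q,1) of size j(q), for which we receive the served fraction of S, minus p;
- a set Z ⊆ D_𝒬, for which we receive M(θ|D_𝒬| + |Z|/θ) − Σₓ|P(x)∩Z|.

Fix a mixed strategy of the opponent. We construct an assignment whose expected payoff is nonnegative on each kind of test.

Conditioned on the second kind, let a(y) = Pr[y ∈ Z], and take a = 0 if this kind has no weight. Put H = {y : a(y) > θ}. Then |H| ≤ E|Z|/θ.

Conditioned on the first kind, q has some distribution ν. Given q, a uniform element of S has a distribution in which every point has mass at most 1/j(q). Restrict this distribution to whichever of H and D_𝒬 ∖ H carries at least half its mass, and then apply Lemma 2. We obtain a κ-flat distribution w_q, supported on a set of original mass at least p₀/2. Every set of at most s(q) points has w_q-mass at most 2s(q)/(p₀j(q)) ≤ 1/2.

Apply Lemma 4 separately to the queries restricted to H and to the other queries. The two assignments involve disjoint sets of points, so their union has width M. Its expected served fraction is at least (p₀/2)(1/2) = p. Only points of H have proxies in H, so

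$$\sum_x\sum_{y\in P(x)}a(y)\le M|H|+M\theta|D_{\mathcal Q}|.$$

Both expected payoffs are therefore nonnegative.

By the minimax theorem, some distribution on assignments has nonnegative payoff against every test. This gives (b). If j(q) points of N(q,1) were each served with probability below p, they would form a test with negative payoff. This gives (a). ∎

### 5.2 Quality Guarantee

**Theorem 2.** Let c > √3. For every dataset D, Proxy-LSH is an (m,β)-filter with m = O(log(1/β)). For every query q, with probability at least 1−β, its shortlist answers the c-k-ANN query for all k ≤ δn/2 simultaneously.

*Proof.* Write ρ = ρ(q) and t = ρ/(1+ε)². Let r be active. A point y ∈ N(q,c₁r) is *lost at scale r* if

- r is shallow and f(y−q) > t, or
- r is deep and f(y−q) > t/2.

By Lemma 1, this has probability at most 2δ²c₁r/t. These bounds form a geometric series, whose sum over all active scales is O(δ²).

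At each active scale, we use the deep or the shallow distribution according to the scale's type for q. Define four events.

- **E1:** At every active scale, the assignments in which y(q) is lost have probability at most p/2.
- **E2:** At every active scale, at most s(q) of the exceptional points and shell points are lost.
- **E3:** At most T points are flagged, and at most T points have an entry with lower-bound distance at most t.
- **E4:** For all but δn/2 points x, the value f(x−q) is within a factor 1+ε of ‖x−q‖.

*The events are likely.* By Markov's inequality and the geometric series, E1 fails with probability O(δ²). So does E2, since it concerns at most (C₀+1)s(q) points at each scale, and none when s(q) = 0. Event E4 fails with probability at most 4δ.

For E3, recall that a proxy at scale r is within 3r of its point x. It satisfies ‖G(x−y)‖∞ > ρ(x)/8 with probability O(mr/ρ(x)). Apply Markov's inequality and sum over r ≤ 2δρ(x). Each point is then flagged with probability O(mδ).

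Next, let Z = {y ∈ D : f(y−q) ≤ t}. Fewer than δn points are closer to q than ρ, so Lemma 1 gives E|Z| ≤ 2δn. The conditioning in Algorithm 1 at most doubles expectations. Given G, Theorem 1(b) and (1) bound the expected number of proxy entries that come from Z by

$$2RM\sum_r\Big(\sqrt\delta\,|D_r|+\frac{|Z\cap D_r|}{\sqrt\delta}\Big)=O(m^3)\Big(\sqrt\delta\,n+\frac{|Z|}{\sqrt\delta}\Big).$$

Add the own entries of Z and the 2δn entries of Lemma 3. It follows that E3 fails with probability O(m³√δ/β) = O(δ^{2/5}/β). Since δ = β⁵/C, all four events hold with probability at least 1−β when C is large. Assume that they do.

*Active scales.* By E3, the shortlist contains every flagged point, and every point with an entry Gy such that f(y−q) ≤ t.

Let r be active, and let x ∈ N(q,r) be non-exceptional. By E1, with probability at least p/2 over the assignment, P(x) contains y(q) and y(q) is not lost.

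- If r is shallow, step 2 of Algorithm 1 gives x an entry in the window {y : f(y−q) ≤ t}. So x is shortlisted.
- If r is deep, then r ≤ 2δρ(x) and ρ(x) ≤ 2ρ. Unless x is flagged, some witness y that is not lost has ‖G(x−y)‖∞ ≤ ρ/4 ≤ t/2. Then f(x−q) ≤ t. So x is shortlisted in either case.

By E2, at most s(q) exceptional and shell points are missed, while the shell has s(q) points. Therefore

$$\text{the shortlist contains at least }|N(q,r)|\text{ points of }N(q,c_1r). \tag{4}$$

*Larger scales.* We claim that list 1 contains at least δn/2 points within (1+ε)²ρ of q.

If it contains every point whose own entry has lower-bound distance at most (1+ε)ρ, apply E4 to the ⌈δn⌉ nearest points. Otherwise all T of its points have lower-bound distance at most (1+ε)ρ. By Lemma 3 and E4, all but 2.5δn of them are within (1+ε)²ρ of q. Since T ≥ 3δn, the claim follows.

*All ranks.* Let i ≤ δn/2. If rᵢ(q) = 0, then i = 1 and q itself is shortlisted. Otherwise let r be the smallest scale with r ≥ rᵢ(q). If r is active, (4) gives i points within c₁(1+ε)rᵢ(q). If r is not active, then ρ < c₁(1+ε)⁴rᵢ(q), and list 1 gives i points within c₁(1+ε)⁶rᵢ(q) ≤ c·rᵢ(q). ∎

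### 5.3 Complexity Analysis

By (1), each point has O(m³) entries. Each coordinate therefore has O(m⁴/δ) cells, and an entry takes O(m²) bits. The index stores O(log⁵(1/β)) bits per point, together with G and poly(1/β) breakpoints. A query projects q, scans the codes, and verifies at most βn points.

### 5.4 Lower Bounds

We first show that the original algorithm cannot meet its stated guarantee.

**Proposition 1.** Fix the parameters K, L, ε, c₀ > 1, β < 1 and r_min < 1 of Algorithm 7 in [1], whose claimed ratio is c₀². There are instances on which its success probability is e^{−Ω(k)}, with a constant depending on these parameters.

*Proof.* Take q = 0 and n = ⌈8k/(1−β)⌉ mutually orthogonal data points. Give k of them norm 1 and the others norm 2c₀². All k near points must be returned.

Let the *score* of a point be its smallest norm in the L projected spaces. Scores are independent. Choose t so that a far point has score at most t with probability (1+β)/2. With probability 1 − e^{−Ω(k)}, at least βn+k points have score at most t. In that case the algorithm stops at a projected radius of at most max(ε, c₀t). Each near point independently has a larger score with constant probability. ∎

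The constant can be very small, so this does not conflict with the experiments in [1]. Below √3, however, no change of index helps.

**Theorem 3.** Let 1 < c < √3, let k be large enough, and let n = 2^{k−1}J for any integer J ≥ k⁵. There are an n-point dataset in dimension O(log n) and a distribution on queries such that, for all m ≥ 1 and β, every (m,β)-filter answers the c-k-ANN query with probability at most

$$\beta+O(m/\log k).$$

*Proof.* We may assume m ≤ (ln k)/C′ for a large constant C′, since otherwise the bound exceeds 1.

*The instance.* As α → 1, the ratio (1−α³)/(1−α) tends to 3. So we can choose α ∈ (0,1) and σ > 0 with

$$2(1-\alpha^3)+\sigma^2>c^2\big(2(1-\alpha)+\sigma^2\big).$$

Assign to the vertices of {0,1}ᵏ centered Gaussian vectors X_v ∈ ℝᵈ. Their d coordinates are independent, and each coordinate has covariance α^{Ham(u,v)}. This covariance is a tensor power of a positive definite 2×2 matrix.

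Take J independent copies of the cube. The data are the X_v at odd vertices. The query is X_u + σg, where u is a uniformly random even vertex and g is a fresh standard Gaussian vector.

The expected squared distance per coordinate is 2(1−α)+σ² to the k neighbors of u. It is at least 2(1−α³)+σ² to every other data point. Let d be a large multiple of log n. By χ² concentration and Markov's inequality, with probability at least 4/5 over the construction:

- all vertices satisfy ‖X_v‖² ≤ 2d;
- for all but a 1/k fraction of queries, a correct shortlist must contain all k neighbors of u.

*Reweighting the edges.* It suffices to treat deterministic filters. We may assume that G has orthonormal rows, since Gq is determined by the projection of q onto any m-dimensional space containing the rows of G. Put y_v = GX_v.

Let ω(a,b) be the density of two independent standard Gaussians in ℝᵐ, divided by the density of two α-correlated ones. Then

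$$\ln\omega(a,b)=\frac m2\ln(1-\alpha^2)+\frac{\alpha^2\|a\|^2+\alpha^2\|b\|^2-2\alpha\langle a,b\rangle}{2(1-\alpha^2)}\le O(\|a\|^2+\|b\|^2).$$

Put ω̄ = min(ω, √k). Let ψ_a and ψ be the Gaussian densities of 𝒩(a,σ²I) and 𝒩(0,(1+σ²)I). For even u and odd v, define

$$W_u=\frac1k\sum_{v\sim u}\bar\omega(y_u,y_v),\qquad F_v=\frac1k\sum_{u\sim v}\bar\omega(y_u,y_v)\,\psi_{y_u},$$

$$\mathrm{Err}(G)=\operatorname*{avg}_u\,(1-W_u)_+ +\operatorname*{avg}_v\int(F_v-\psi)_+ .$$

Let π_u be the probability, over g, that all neighbors of u are shortlisted. Then

$$\pi_u\le W_u\pi_u+(1-W_u)_+\le\frac1k\sum_{v\sim u}\bar\omega(y_u,y_v)\int\psi_{y_u}(y)\,\mathbf 1[X_v\in L(y)]\,dy+(1-W_u)_+.$$

There are n vertices of each parity. Averaging over u gives, for every L,

$$\operatorname*{avg}_u\pi_u\le\int\psi(y)\frac{|L(y)|}{n}\,dy+\mathrm{Err}(G)\le\beta+\mathrm{Err}(G). \tag{5}$$

*The error for a fixed G.* Two neighbors of a vertex have covariance α². So, given the projection a of the vertex, the projections of its k neighbors are independent with law 𝒩(αa,(1−α²)I). On each edge, ω has conditional mean 1 given either endpoint. Hence ω̄² has conditional mean at most √k.

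For independent standard Gaussians a and b, Markov's inequality gives

$$\mathbb E_{\text{edge}}(\omega-\bar\omega)\le\Pr[\omega(a,b)>\sqrt k]=O(m/\log k).$$

The conditional variance of W_u is at most k^{−1/2}. Therefore E(1−W_u)₊ ≤ O(m/log k) + k^{−1/4}.

Without truncation, the conditional mean of F_v given y_v would be exactly ψ. With truncation, it is at most ψ pointwise. By Cauchy–Schwarz, with a a standard Gaussian,

$$\mathbb E\int(F_v-\psi)_+\le\Big(\mathbb E\int\frac{\operatorname{Var}(F_v\mid y_v)}{\psi}\Big)^{1/2}\le\Big(k^{-1/2}\,\mathbb E_a\int\frac{\psi_a^2}{\psi}\Big)^{1/2}.$$

A Gaussian integration gives E_a∫ψ_a²/ψ = (1+σ^{−2})ᵐ, which is at most k^{1/4} when C′ is large. So this term is at most k^{−1/8}, and E Err(G) = O(m/log k).

*All G at once.* Err(G) is an average of J independent terms in [0, 1+√k], one for each cube. By Hoeffding's inequality, it exceeds its mean by 1/k with probability at most exp(−J/(2k³)).

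Suppose that all ‖X_v‖² ≤ 2d. On this range, ω̄ is O(√(kd))-Lipschitz, and a ↦ ψ_a is O(1)-Lipschitz into L¹. So Err is poly(kd)-Lipschitz in G with respect to the operator norm. A net of exp(O(md log(kd))) matrices with orthonormal rows therefore determines Err to within 1/k.

Since J ≥ k⁵ and d = O(k + log J), we have md log(kd) = o(J/k³). Take a union bound over the net and over m. Some outcome then has both properties listed above, and has Err(G) = O(m/log k) for every G. Inequality (5) completes the proof. ∎

### 5.5 The Threshold

Let m\*(c,k,β) be the least m such that every sufficiently large Euclidean dataset has an (m,β)-filter that answers each c-k-ANN query with probability at least 2/3.

**Corollary 1.** For fixed β ∈ (0,1/3], as k → ∞,

$$m^*(c,k,\beta)=\begin{cases}\Theta(\log k),&1<c<\sqrt3,\\ \Theta(1),&c>\sqrt3.\end{cases}$$

*Proof.* Given Theorems 2 and 3, only the standard O(log k) upper bound remains. Assume βn ≥ 4k. Use Lemma 1 with (1+ε)² ≤ c and ξ = β²/(8k), and shortlist the ⌊βn⌋ points with the smallest f(x−q).

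With probability at least 1−β, none of the k nearest distances is overestimated by more than a factor 1+ε, and at most βn/4 distances are underestimated by more than that factor. Fix i ≤ k. Either the i nearest points are shortlisted, or every shortlisted point has f(x−q) ≤ (1+ε)rᵢ(q). In the second case, at least ⌊βn⌋ − βn/4 ≥ k shortlisted points lie within c·rᵢ(q). ∎

## 6 Conclusions

A guarantee at all k ranks from a constant number of projections is possible above ratio √3 and impossible below it. Above the threshold, it suffices to index each point under the codes of a bounded number of proxies.

Three questions remain open. First, our proxies come from a minimax argument whose constants grow rapidly as c approaches √3, and we give no efficient indexing algorithm. Second, the hard instances have n exponential in k, so the optimal number of projections when k is much larger than log n is not determined. Third, we do not settle the case c = √3.
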